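\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\Nin}{N_{\mathrm{in}}}
\newcommand{\Nout}{N_{\mathrm{out}}}
\newcommand{\Xin}{X_{\mathrm{in}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\SNR}{SNR}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Robust Subspace Recovery at the Computational Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the exact recovery of a $d$-dimensional subspace from data with adversarial outliers. The guarantees of Maunu and Lerman and their successors require a ratio of inliers to outliers (SNR) of order $d$, up to logarithms. We attach to the inliers a number $\Pi$, invariant under invertible linear maps and rescaling of points, and show that linear programming recovers the subspace whenever there are fewer than $\Pi$ outliers. Under a small-ball condition alone, this lowers the required SNR to $O(\sqrt d)$, with $O(d)$ inliers and in any ambient dimension. We then prove that the guarantee cannot be improved by any fixed power of $d$, unless NP has randomized quasi-polynomial algorithms. In particular, for inliers that are only known to be in general position, the computational threshold is $d^{1-o(1)}$. We also treat small noise and affine subspaces.
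\end{abstract}

\section{Introduction}

This paper asks how many adversarial outliers an efficient algorithm can tolerate in robust subspace recovery (RSR). In this problem some of the data points, the inliers, span an unknown $d$-dimensional subspace. The other points are chosen by an adversary who has seen the inliers, and the task is to find the subspace exactly. The ratio of the number of inliers to the number of outliers is called the SNR.

Maunu and Lerman~\cite{ML} showed that, for many inliers in general position, an SNR slightly above $1$ determines the subspace. Their algorithms need much more. Their main result is that spherical geodesic gradient descent (SGGD) succeeds when
\begin{equation}\label{eq:ML}
\SNR>\sqrt3\,d\,\kappa_d,
\end{equation}
where $\kappa_d\ge1$ is a condition number of the inliers. They suggested that order $d$ is a computational barrier even for well-distributed inliers, and asked how the known hardness results fit with their slightly better bound for RANSAC.

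We show that the answer depends on the meaning of ``well-distributed''. Under a quantitative condition such as a small-ball bound, order $\sqrt d$ suffices. Under general position alone, the exponent $1$ is optimal, assuming a standard worst-case conjecture. A single statistic of the inliers accounts for both cases and for those in between.

\subsection{Necessary Background}

The dataset is a multiset $\cX=\{x_1,\dots,x_N\}\subset\R^D\setminus\{0\}$. Its $\Nin$ inliers are the points on a $d$-dimensional linear subspace $L_*$, which they span. The other $\Nout$ points are the outliers, and $\SNR=\Nin/\Nout$. Running times refer to rational data and are measured in the bit length of the input.

Let $\Xin$ be the matrix whose columns are the inliers, and let $\widetilde X_{\mathrm{in}}$ be the same matrix with normalized columns. Let $\lambda_1\ge\dots\ge\lambda_d$ be the nonzero eigenvalues of $\widetilde X_{\mathrm{in}}\widetilde X_{\mathrm{in}}^\top$. We use three statistics from earlier work:
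\[
\kappa_d=\frac{\lambda_1}{\lambda_d},\qquad
\cP=\min_{v\in L_*,\ \|v\|=1}\|\widetilde X_{\mathrm{in}}^\top v\|_1,\qquad
c_0=\min_{v\in L_*,\ \|v\|=1}\|\Xin^\top v\|_0 .
\]
The second is the permeance of~\cite{LMTZ}, applied to normalized data. The third is the information-theoretic bound of~\cite{ML}: if $\Nout<c_0$, then $L_*$ contains more data points than any other $d$-dimensional subspace. The inliers are in \emph{general position} if any $d$ of them are linearly independent, in which case $c_0=\Nin-d+1$.

\subsection{Contributions of This Work}

\begin{enumerate}
\item We define the projective permeance $\Pi\ge\cP\ge\Nin/(d\kappa_d)$ and give a deterministic polynomial-time algorithm that recovers $L_*$ whenever $\Nout<\Pi$ (Theorem~\ref{thm:main}). This condition is weaker than~\eqref{eq:ML} on every dataset.
\item We deduce that an SNR of order $\sqrt d$ suffices under a small-ball condition, with $O(d)$ inliers and no moments beyond the second (Theorem~\ref{thm:spread}). A version with small noise also holds (Theorem~\ref{thm:noise}).
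\item We prove a worst-case hardness result that matches Theorem~\ref{thm:main} up to a factor $d^\delta$, for every $\delta>0$. It holds for inliers in general position and covers every scale $\Nin/\Pi=O(d^\alpha)$ with $1/2\le\alpha<1$ (Theorem~\ref{thm:hard}).
\end{enumerate}

Section~\ref{sec:review} discusses earlier work, and Section~\ref{sec:perm} introduces $\Pi$. Sections~\ref{sec:alg} and~\ref{sec:hard} contain the algorithm and the hardness result. Section~\ref{sec:compare} compares the available guarantees, Section~\ref{sec:affine} treats affine subspaces, and Section~\ref{sec:conc} lists open questions.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_0$ for the number of nonzero entries of a vector or function, and $\Sp$ for the linear span. The orthogonal projections onto $L_*$ and $L_*^\perp$ are $P$ and $Q$, and $\theta_1$ is the largest principal angle. For a map $\phi:W\to W'$ of finite sets, the \emph{pushforward} of $z:W\to\R$ is $(\phi_*z)(w')=\sum_{\phi(w)=w'}z(w)$.

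\section{Review of Related Work}\label{sec:review}

The guarantees for Outlier Pursuit (OP)~\cite{XCS} and TORP~\cite{CJN} require an SNR of order $d$ times an incoherence factor. For inliers in general position, RANSAC takes about $\exp(d/\SNR)$ iterations~\cite{ML}, which is polynomial down to an SNR of order $d/\log d$. Later deterministic conditions keep the factor $d$. The condition for FMS with dynamic smoothing~\cite{LLMZ} asks the permeance to be at least $3\sqrt d$ times an alignment statistic of the outliers. For unit vectors and identical outliers, this forces $\SNR\ge3d$. The sharp condition for Tyler's M-estimator (TME)~\cite{LZ} forces $\SNR>d$ when the outliers are collinear. Chen, Ma and Fattahi~\cite{CMF} assume a small-ball condition, as we do. They tolerate a constant fraction of outliers, but in time exponential in $d$.

Stronger assumptions and larger samples allow a lower SNR. Sum-of-squares methods tolerate a constant fraction of outliers for Gaussian or certifiably hypercontractive inliers, given polynomially many samples~\cite{RY,BK}. The Gaussian covariance estimator of~\cite{DHPT} tolerates a small fraction $\rho$ with $\widetilde O(\rho^2d^{2+2\epsilon}+d^{1+\epsilon})$ samples. Our results do not improve on these in the large-sample regime. Those results, in turn, do not cover general small-ball inliers.

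The ideas closest to our algorithm come from sparse recovery. Spielman, Wang and Wright~\cite{SWW} and Demanet and Hand~\cite{DH} minimize the ratio $\ell_1/\ell_\infty$ by linear programming. The latter find a vector of relative sparsity about $1/\sqrt d$ planted in a random subspace, which corresponds to RSR with $D=d+1$ and Gaussian inliers. Juditsky and Nemirovski~\cite{JN} use the same ratio, as well as optimized coordinate weights, to certify $\ell_1$ recovery, and they show that such certificates have a square-root limit. What we add is that the weights can be optimized on the contaminated data, where they are forced to vanish on the outliers. This removes all assumptions of randomness, conditioning and codimension.

The hardness results of Khachiyan~\cite{Kh} and Hardt and Moitra~\cite{HM} concern instances near the ratio $d/(D-d)$ and do not give a large gap. Hair and Sahai~\cite{HS} recently proved that the minimum distance of a code of length $m$, over any field, is NP-hard to approximate within $m^{1-\epsilon}$. Kudria and Luo~\cite{KL} prove hardness of related lattice and decoding problems under uniqueness promises. For general position we need a gap $m^{1-\epsilon}$ over $\R$ together with uniqueness of the sparse vector, which the statement in~\cite{HS} does not supply. We therefore prove a variant of it, at the price of a quasi-polynomial reduction. The underlying method is due to Hair and Sahai: use the signed tables of~\cite{DKRS}, and match their labels by means of the expansion bound of Kalev and Ta-Shma~\cite{KT}.

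\section{Permeance and Information-Theoretic Thresholds}\label{sec:perm}

Call a weight vector $w\ge0$ on a set of points $x_i$ \emph{$s$-balanced} if
\begin{equation}\label{eq:bal}
s\,w_i|\ip{x_i}{v}|\le\sum_jw_j|\ip{x_j}{v}|\qquad\text{for all $i$ and all $v\in\R^D$.}
\end{equation}
Thus no point carries more than a fraction $1/s$ of the mass in any direction. The right side is the support function of the zonotope $Z(w)=\{\sum_jc_jx_j:|c_j|\le w_j\}$. Hence~\eqref{eq:bal} says exactly that $sw_ix_i\in Z(w)$ for all $i$.

\begin{definition}[Projective permeance]
The number $\Pi$ is the supremum of those $s$ for which the inliers have an $s$-balanced weight vector whose support spans $L_*$.
\end{definition}

It is unchanged by an invertible linear map and by multiplying each point by its own nonzero scalar. If the support of $w$ spans $L_*$, then $Z(w)$ is a neighborhood of $0$ in $L_*$, so any other points of $L_*$ can be given small positive weights without violating~\eqref{eq:bal}. Consequently, adding points of $L_*$ never decreases $\Pi$, and for each $0<s<\Pi$ the inliers have a \emph{strictly positive} $s$-balanced weight vector.

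\begin{proposition}\label{prop:perm}
For every set of inliers,
\[
\frac{\Nin}{d\kappa_d}\le\lambda_d\le\cP\le\Pi\le\min\Big(c_0,\frac{\Nin}{\sqrt d}\Big).
\]
If all leverage scores of the inliers are at most $\mu d/\Nin$, then $\Pi\ge\Nin/(\mu d)$. If the inliers are in general position, then $\Pi\ge\Nin/d$.
\end{proposition}

\begin{proof}
The eigenvalues sum to $\Nin$, so $\lambda_1\ge\Nin/d$. This gives the first inequality, and the second follows from $t^2\le|t|$ on $[-1,1]$. The weights $1/\|x_i\|$ are $\cP$-balanced, which gives the third.

Let $w$ be positive and $s$-balanced. Take $v$ attaining $c_0$, and the index $i$ with the largest term in~\eqref{eq:bal}. This shows $s\le c_0$. Next, the points $y_i=w_ix_i$ satisfy $y_i=\sum_jC_{ij}y_j$ with $|C_{ij}|\le1/s$. The matrix $C$ fixes every vector $(\ip{y_i}{v})_i$, and these vectors form a $d$-dimensional space. Thus $d\le\|C\|_F^2\le\Nin^2/s^2$.

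Under the leverage bound, each $u=\Xin^\top v$ satisfies
$\|u\|_\infty^2\le(\mu d/\Nin)\|u\|^2\le(\mu d/\Nin)\|u\|_\infty\|u\|_1$,
so constant weights are $\Nin/(\mu d)$-balanced. Finally, Forster's theorem~\cite{Fo} states that points in general position can be brought to $\kappa_d=1$ by an invertible linear map. The last claim follows by invariance.
\end{proof}

\section{Recovery by Linear Programming}\label{sec:alg}

For $s>0$, consider the following linear program on the whole dataset, in the variables $t_i,w_i,c_{ij}$:
\begin{equation}\label{eq:lp}
\max\sum_it_i\quad\text{subject to}\quad
0\le t_i\le1,\quad t_i\le w_i,\quad |c_{ij}|\le w_j,\quad sw_ix_i=\sum_jc_{ij}x_j .
\end{equation}
The feasible vectors $w$ are the $s$-balanced ones. They form a convex cone, so one of their supports, $S(s)$, contains all the others. By scaling, the optimal value is $|S(s)|$, and every optimal $w$ has support $S(s)$.

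\begin{algorithm}[ht]
\caption{Balanced weights for RSR}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} dataset $\cX$, dimension $d$
\STATE $b\gets$ the polynomial in the input length fixed in the proof of Theorem~\ref{thm:main}
\FOR{$k=0,1,\dots,N$}
\STATE solve~\eqref{eq:lp} with $s=k+2^{-b}$, and set $L=\Sp\{x_i:w_i>0\}$
\STATE if $\dim L=d$, \textbf{return} $L$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Complete Guarantee with Adversarial Outliers}

\begin{theorem}[Exact recovery]\label{thm:main}
Suppose that $\Nout<\Pi$. For every $s\in(\Nout,\Pi)$, the set $S(s)$ consists exactly of the inliers. Moreover, Algorithm~\ref{alg:main} returns $L_*$ in polynomial time, without knowledge of $\Nout$ or $\Pi$.
\end{theorem}

\begin{proof}
Let $s>\Nout$, and let $w$ be $s$-balanced. Fix $v\perp L_*$ and put $M=\max_iw_i|\ip{x_i}{v}|$. Only outliers contribute to~\eqref{eq:bal}, so $sM\le\Nout M$, and hence $M=0$. Every outlier has a nonzero inner product with some such $v$, so its weight is zero. On the other hand, if $s<\Pi$, a positive $s$-balanced vector on the inliers remains balanced when extended by zero. This proves the first claim.

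For the second, put $k=\Nout$ and consider the system
\[
w_i\ge1,\qquad |c_{ij}|\le w_j,\qquad (kw_i+1)x_i=\sum_jc_{ij}x_j,
\]
where $i$ and $j$ range over the inliers. It is solved by a large multiple of a positive $s$-balanced vector with $k<s<\Pi$. A feasible rational linear system has a solution of polynomial bit length~\cite[Ch.~10]{Sch}. There is therefore a solution with all $w_i\le2^b$, where $b$ is a fixed polynomial in the input length. This solution is $(k+2^{-b})$-balanced.

It follows that $L\supseteq L_*$ in every round up to $\Nout$, and that $L=L_*$ in round $\Nout$. So the algorithm stops by that round, and it can only stop with $L_*$.
\end{proof}

By Proposition~\ref{prop:perm}, each of $\SNR>d\kappa_d$, $\SNR>\mu d$ and $\Nout<\cP$ is sufficient. The adversary may also \emph{replace} any $k<\Pi/2$ points of a clean dataset. Indeed, deleting $k$ terms from the sum in~\eqref{eq:bal} lowers it by at most $k$ times its largest term, so $\Pi$ falls by at most $k$.

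\subsection{Results for Statistical Models of Data}

We now show that $\Pi$ has its largest possible order, $\Nin/\sqrt d$, under a weak condition.

\begin{definition}
A random vector $z\in L_*$ is \emph{$\eta$-spread} if its second moment matrix is finite and nonsingular on $L_*$, and $\E|\ip zv|\ge\eta\,(\E\ip zv^2)^{1/2}$ for all $v$.
\end{definition}

The small-ball condition of~\cite{CMF} is that $|\ip zv|\ge t_0(\E\ip zv^2)^{1/2}$ with probability at least $3/4$ for each $v$. It gives $\eta=3t_0/4$.

We use the standard symmetrization and contraction inequalities~\cite[Ch.~11]{BLM} in the following form. If $y_1,\dots,y_n$ are i.i.d.\ and $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$, then
\begin{equation}\label{eq:sym}
\E\sup_{\|v\|\le1}\sum_{i=1}^n\big(\E\varphi(\ip{y_i}{v})-\varphi(\ip{y_i}{v})\big)\le2\sqrt{n\,\E\|y_1\|^2}.
\end{equation}

\begin{theorem}[Recovery at an SNR of order $\sqrt d$]\label{thm:spread}
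Let the inliers be arbitrary nonzero multiples of $z_1,\dots,z_{\Nin}\in L_*$.
\begin{enumerate}
\item[(a)] If the uniform distribution on the $z_i$ is $\eta$-spread, then $\Pi\ge\eta^2\Nin/(4\sqrt d)$.
\item[(b)] If the $z_i$ are i.i.d.\ and $\eta$-spread, and $\Nin\ge1024\,d/\eta^2$, then $\Pi\ge\eta^2\Nin/(16\sqrt d)$ with probability at least $1-\exp(-\eta^4\Nin/128)$.
\end{enumerate}
When either bound holds, Algorithm~\ref{alg:main} recovers $L_*$ for all outliers with $\SNR>16\sqrt d/\eta^2$.
\end{theorem}

\begin{proof}
Let $z$ have the spread distribution. By invariance, assume that $L_*=\R^d$ and $\E zz^\top=I$. Put $R=2\sqrt d/\eta$ and $y=\min(1,R/\|z\|)z$, and define $y_i$ in the same way. For a unit vector $v$, the Cauchy--Schwarz and Markov inequalities give
\[
\E|\ip yv|\ge\eta-\Pr(\|z\|>R)^{1/2}\ge\eta/2 .
\]
Since $\|y_i\|\le R$, we have $\Pi\ge R^{-1}\min_{\|v\|=1}\sum_i|\ip{y_i}{v}|$. This proves (a).

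For (b), let $\varphi(t)=\min(|t|,1/\eta)$. Then $\varphi(t)\ge|t|-\eta t^2/4$, so $\E\varphi(\ip yv)\ge\eta/4$ for unit $v$. The supremum in~\eqref{eq:sym} has mean at most $2\sqrt{\Nin d}\le\eta\Nin/16$. Changing one sample changes it by at most $1/\eta$. By the bounded differences inequality, it exceeds $\eta\Nin/8$ with probability at most $\exp(-\eta^4\Nin/128)$. Outside this event, $\sum_i|\ip{y_i}{v}|\ge\eta\Nin/8$ for all unit $v$.
\end{proof}

Centered Gaussian inliers, with any covariance of range $L_*$, give a better constant. After a linear map and normalization they are uniform on the sphere, where $\E|\ip yv|\ge\sqrt{2/(\pi d)}$. The same argument with $\varphi(t)=|t|$ gives
\[
\Pi\ge\Nin\sqrt{2/(\pi d)}-(2+t)\sqrt{\Nin}
\]
with probability at least $1-e^{-2t^2}$. As $\Nin/d\to\infty$, an SNR above $(1+o(1))\sqrt{\pi d/2}$ therefore suffices, whereas~\eqref{eq:ML} requires more than $\sqrt3\,d$.

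\subsection{Extension to Noisy Settings}

In this subsection all points are unit vectors, and the inliers lie within distance $\epsilon$ of $L_*$. We define $\cP$ by the same formula as before. Let $w$ solve the second-order cone program
\[
\max_{w\in[0,1]^N}\ \sum_iw_i\quad\text{subject to}\quad\dist(sw_ix_i,Z(w))\le2\epsilon N\ \text{ for all }i.
\]
Let $Y$ be the matrix with columns $w_ix_i$, and let $\hat L$ be the span of its top $d$ left singular vectors.

\begin{theorem}[Stability]\label{thm:noise}
If $s>0$ and $2\Nout\le s\le\cP$, then $\sin\theta_1(\hat L,L_*)\le5\epsilon(N/s)^{3/2}$.
\end{theorem}

\begin{proof}
The constraint is~\eqref{eq:bal} with $2\epsilon N\|v\|$ added on the right. For a unit vector $v$, each inlier has $s|\ip{x_i}{v}|\le s\|Pv\|+s\epsilon$, while the sum over the inliers is at least $\cP\|Pv\|-N\epsilon$. Since $s\le\cP\le N$, the indicator of the inliers is feasible. The feasible set is closed under coordinatewise maxima, so the optimal $w$ equals $1$ on the inliers. Thus $\|Y^\top v\|\ge\cP/\sqrt N$ for unit $v\in L_*$, and $\sigma_d(Y)\ge s/\sqrt N$.

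For unit $v\perp L_*$, the number $M=\|Y^\top v\|_\infty$ satisfies $sM\le3\epsilon N+\Nout M$, so $M\le6\epsilon N/s$. Hence $\|Y^\top v\|^2\le N\epsilon^2+\Nout M^2\le19\epsilon^2N^2/s$. Each unit vector in $\hat L$ has the form $Yc$ with $\|c\|\le1/\sigma_d(Y)$. Therefore $\sin\theta_1(\hat L,L_*)\le\|QY\|/\sigma_d(Y)\le\sqrt{19}\,\epsilon(N/s)^{3/2}$.
\end{proof}

\section{Computational Hardness Beyond the Threshold}\label{sec:hard}

For inliers in general position, Proposition~\ref{prop:perm} places $\Nin/\Pi$ between $\sqrt d$ and $d$. We show that Theorem~\ref{thm:main} has the right worst-case exponent throughout this range.

\begin{theorem}[Hardness]\label{thm:hard}
Fix $\alpha\in[1/2,1)$ and $\delta\in(0,1/2)$. Suppose that a randomized polynomial or quasi-polynomial time algorithm recovers $L_*$ with probability at least $2/3$ on every dataset in which $D=d+1$, the inliers are in general position, and
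\[
\Nin\ge d^3,\qquad\Pi\ge\frac{\Nin}{60\,d^\alpha},\qquad\SNR\ge d^{\alpha-\delta}.
\]
Then $\mathrm{NP}\subseteq\mathrm{RTIME}(2^{(\log n)^{O(1)}})$.
\end{theorem}

On the same class of inliers, Theorem~\ref{thm:main} succeeds once $\SNR>60d^\alpha$, and the information-theoretic threshold is $1+o(1)$. Taking $\alpha$ near $1$ shows that general position alone does not allow efficient recovery at $\SNR=d^{1-\delta}$ for any $\delta>0$. So the RANSAC bound of~\cite{ML} has the optimal exponent.

The proof has three parts. We first show that consistent sparse functions on quotient spaces can be glued together. We use this to turn a formula into a subspace whose sparse vectors all come from satisfying assignments. Finally, we turn that subspace into a dataset.

\subsection{Gluing Sparse Functions}

Let $q$ be a prime, and let $W$ be a finite-dimensional vector space over $\F_q$. Call a family of subspaces $(U_a)_{a\in\F_q}$ of $W$ \emph{$R$-separating} if every nonempty $S\subseteq W$ with $|S|\le R$ satisfies
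\[
\Pr_{w\in S,\ a\in\F_q}\big[(w+U_a)\cap S\ne\{w\}\big]\le1/32 .
\]
The next lemma and its proof are due to Kalev and Ta-Shma~\cite{KT}. We include the argument to fix the constants.

\begin{lemma}\label{lem:KT}
Let $1\le r\le k\le n$ and $h\ge1$ be integers with $64hn^2\le q$. Let $W$ be the space of polynomials in $\F_q[T]$ of degree less than $k$, and let $U_a$ consist of the multiples of $(T-a)^r$ in $W$. This family is $R$-separating whenever $qR<h^{r+1}$.
\end{lemma}

\begin{proof}
Put $\Gamma(f,a)=(a,f(a),f'(a),\dots,f^{(r-1)}(a))$, so that $\Gamma(f,a)=\Gamma(g,a)$ exactly when $f-g\in U_a$. Let $\Gamma(S)$ be the image of $S\times\F_q$. Since $|\Gamma(S)|<h^{r+1}$, some nonzero polynomial $\Phi(T,Y_0,\dots,Y_{r-1})$ with individual degrees less than $h$ vanishes on $\Gamma(S)$. For $f\in S$, the polynomial $\Phi[f]=\Phi(T,f,\dots,f^{(r-1)})$ has $q$ roots and degree less than $hn^2\le q/64$, so it is zero.

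We claim that $|\Gamma(S)|\ge\frac{63}{64}q|S|$ for any set $S\subseteq W$ of solutions of such an equation $\Phi[f]=0$. Use induction on the total degree of $\Phi$. If no $Y_j$ occurs in $\Phi$, then $S$ is empty. Otherwise let $j$ be the largest index that occurs, and let $\Psi=\partial\Phi/\partial Y_j$. This is nonzero because $h<q$. The claim holds by induction for $S_0=\{f\in S:\Psi[f]=0\}$.

Each $f\in S\setminus S_0$ has $\Psi[f](a)\ne0$ for at least $\frac{63}{64}q$ values of $a$. For such an $a$, suppose that another $g\in S$ has $\Gamma(g,a)=\Gamma(f,a)$. Then $g-f$ vanishes at $a$ to some order $e$ with $r\le e<q$. In the Taylor expansion of $\Phi[g]-\Phi[f]$, the term $\Psi[f]\,(g-f)^{(j)}$ has order exactly $e-j\ge1$ at $a$, and all other terms have higher order. This contradicts $\Phi[g]=\Phi[f]=0$. So $f$ contributes at least $\frac{63}{64}q$ images that no other member of $S$ shares, which proves the claim.

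Finally, at most $2(q|S|-|\Gamma(S)|)\le q|S|/32$ pairs $(f,a)$ share their image with another pair.
\end{proof}

Let $(U_a)$ be $R$-separating, let $M$ be a subspace, and let $S$ be a nonempty set of cosets of $M$ with $|S||M|\le R$. Call $x\in S$ \emph{$a$-isolated} if no other member of $S$ is congruent to it modulo $M+U_a$. We need three facts.
\begin{enumerate}
\item[(F1)] On average over $a$, at most $|S|/32$ members of $S$ are not $a$-isolated.
\item[(F2)] $U_a\cap M\ne\{0\}$ for at most a fraction $1/32$ of the $a$.
\item[(F3)] A function on $W/M$ with support $S$ has a nonzero pushforward to $W/(M+U_a)$ for some $a$.
\end{enumerate}
The first two follow by applying the definition to the union of the cosets and to $M$ itself. The third follows from the first.

\begin{lemma}[Gluing]\label{lem:glue}
Let $K\ge1$, and let $(U_a)$ be $4Kq^{2t}$-separating with $\dim U_a\le t$. Suppose that the functions $z_a:W/U_a\to\R$ satisfy $\|z_a\|_0\le K$, and that $z_a$ and $z_b$ have the same pushforward to $W/(U_a+U_b)$ for all $a,b$. Then all the $z_a$ are pushforwards of one function $z:W\to\R$ with $\|z\|_0\le2K$.
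\end{lemma}

\begin{proof}
It suffices to prove the following claim. If a consistent family has supports of size at most $3K$ and is not identically zero, then there are $w\in W$ and $\lambda\ne0$ such that $z_c(w+U_c)=\lambda$ for at least $3/4$ of the $c$. Indeed, subtracting the pushforwards of a mass $\lambda$ at $w$ preserves consistency. It lowers the average support size by at least $1/2$ and enlarges each support by at most $1$. The family thus becomes zero within $2K$ steps, and no support exceeds $3K$ along the way.

Let $S_a$ be the support of $z_a$, and let $S_o$ be a largest one. A coset of $U_a$ meets a coset of $U_b$ exactly when the two are congruent modulo $U_a+U_b$. By consistency, each $b$-isolated member of $S_a$ meets some member of $S_b$. Also, each member of $S_b$ meets at most one $b$-isolated member of $S_a$.

Say that $x\in S_o$ is \emph{$b$-matched} if it is $b$-isolated and meets exactly one member of $S_b$, its \emph{partner} $y_b(x)$. In that case $z_b(y_b(x))=z_o(x)$, and the map $y_b$ is injective. Let $e_b$ count the members of $S_o$ that are not $b$-isolated. Since $|S_b|\le|S_o|$, at most $e_b$ isolated members meet two or more members of $S_b$. Hence at most $2e_b$ members of $S_o$ are unmatched, and at most $2e_b$ members of $S_b$ are not partners. By (F1), $\E_be_b\le|S_o|/32$.

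Draw $x\in S_o$ and $b,c\in\F_q$ uniformly and independently, and consider five events.
\begin{enumerate}
\item $x$ is not $b$-matched. This has probability at most $2/32$.
\item $x$ is $b$-matched, but $y_b(x)$ is not $c$-isolated in $S_b$. By (F1) and the injectivity of $y_b$, this has probability at most $1/32$.
\item $x$ is $b$-matched, and $y_b(x)$ is $c$-isolated and meets a member of $S_c$ that is not a partner. For fixed $b,c$ there are at most $2e_c$ such $x$, so the probability is at most $2/32$.
\item $x$ is $b$-matched and is congruent to another member of $S_o$ modulo $U_o+U_b+U_c$. By (F1), applied to the image of $S_o$ in $W/(U_o+U_b)$, the probability is at most $1/32$.
\item The sum $U_o+U_b+U_c$ is not direct. By (F2), used twice, the probability is at most $2/32$.
\end{enumerate}
These bounds sum to $1/4$. Fix $x$ and $b$ so that at least $3/4$ of the $c$ avoid all five events, and let $w$ be the common point of $x$ and $y_b(x)$.

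For each such $c$, the coset $y_b(x)$ meets a member of $S_c$, which is a partner $y_c(x')$. Then $x'$ and $x$ are congruent modulo $U_o+U_b+U_c$, so $x'=x$. Choose $w'\in x\cap y_c(x)$ and $w''\in y_b(x)\cap y_c(x)$. The vectors $w-w'\in U_o$, $w'-w''\in U_c$ and $w''-w\in U_b$ sum to zero, so they all vanish. Thus $w\in y_c(x)$ and $z_c(w+U_c)=z_o(x)\ne0$, as claimed.
\end{proof}

\subsection{A Subspace with Prescribed Sparse Vectors}

\begin{proposition}\label{prop:code}
Fix $\beta\in(0,1/2)$. Given a 3-CNF formula with $n$ variables, $n$ large, one can compute in time $2^{O(\log^3n)}$ a rational basis of a subspace $V\subset\R^m$, with $m\ge n$ and $\dim V\ge m/3+1$, such that:
\begin{enumerate}
\item[(a)] each satisfying assignment $\sigma$ gives a nonzero $z^\sigma\in V$ with $\|z^\sigma\|_0\le m^\beta$;
\item[(b)] every $z\in V$ with $\|z\|_0\le m^{1-\beta}$ lies in the span of the $z^\sigma$.
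\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $\beta$ is rational and that every variable occurs in a clause. Put $\gamma=\beta/8$. Choose a prime $q=n^{O(1)}$ with $q^\gamma\ge128n^2$, and let $h=\lfloor q/(64n^2)\rfloor\ge q^{1-\gamma}$.

\emph{Systems of tables.} A table $\tau$ consists of an $\F_q$-space $W_\tau$ and an unknown function $z_\tau:W_\tau\to\R$. A system is a finite collection of tables with two kinds of homogeneous linear constraints.
\begin{itemize}
\item Each table has a \emph{check}, given by a linear map $\chi_\tau:W_\tau\to\F_q^3$ and a set $A_\tau\subseteq\F_q^3$. It requires $z_\tau(w)=0$ whenever $\chi_\tau(w)\notin A_\tau$.
\item A \emph{link} is a linear surjection $\phi:W_\tau\to W_{\tau'}$ with $\dim\ker\phi\le1$. It requires $z_{\tau'}=\phi_*z_\tau$.
\end{itemize}
The \emph{width} is the largest $\dim W_\tau$, and the \emph{size} is the number of tables and links. Call a system \emph{$K$-sound} if each satisfying assignment gives a solution that is a unit point mass in every table, and every solution with all $\|z_\tau\|_0\le K$ is a linear combination of these.

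Start with one table on $\F_q^n$ for each clause, and connect the tables by identity links. The check of a clause requires its variables to be Boolean and to satisfy it. This system has width $n$ and polynomial size, and it is $K$-sound for every $K$.

\emph{Reducing the width.} Let $7/\gamma\le k\le n$, $t=\lceil\gamma k\rceil$ and $1\le K\le q^{(1-6\gamma)k}$. We turn a $2K$-sound system of width at most $k$ into a $K$-sound system of width at most $k-t$.

If $\dim W_\tau\le k-t$, put $U_{\tau,a}=\{0\}$ for all $a$. Otherwise, identify $\ker\chi_\tau$ with the polynomials of degree less than $k_1=\dim\ker\chi_\tau$. Let $U_{\tau,a}$ be the $t$-dimensional subspaces of Lemma~\ref{lem:KT} with $r=k_1-t\ge k-2t-2$. Since $4t+3\le5\gamma k$,
\[
q\cdot4Kq^{2t}<q^{(1-6\gamma)k+2t+2}\le q^{(1-\gamma)k-2t-1}\le h^{r+1}.
\]
Applying the lemma within each coset of $\ker\chi_\tau$ shows that $(U_{\tau,a})_a$ is $4Kq^{2t}$-separating in $W_\tau$. The zero family has this property trivially.

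Replace $\tau$ by $q$ tables $z_{\tau,a}$ on the spaces $W_\tau/U_{\tau,a}$. They inherit the check of $\tau$, because $U_{\tau,a}\subseteq\ker\chi_\tau$. For all $a,b$, require that:
\begin{enumerate}
\item[(i)] $z_{\tau,a}$ and $z_{\tau,b}$ have the same pushforward to $W_\tau/(U_{\tau,a}+U_{\tau,b})$;
\item[(ii)] for each old link $\phi:W_\tau\to W_{\tau'}$, the functions $z_{\tau,a}$ and $z_{\tau',b}$ have the same pushforward to $W_{\tau'}/(\phi U_{\tau,a}+U_{\tau',b})$.
\end{enumerate}
Express each requirement by two chains of $O(k)$ links, which pass through auxiliary tables with vacuous checks and end in a common table. The size grows by a factor $O(kq^2)$. Solutions that are point masses push forward to solutions that are point masses.

Now take a solution of the new system whose supports have size at most $K$. By (i) and Lemma~\ref{lem:glue}, the $z_{\tau,a}$ are pushforwards of functions $z_\tau$ with $\|z_\tau\|_0\le2K$. We verify that these solve the old system. The restriction of $z_\tau$ to the forbidden labels has zero pushforward modulo every $U_{\tau,a}$, so it vanishes by (F3).

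For an old link, put $u=\phi_*z_\tau-z_{\tau'}$, so that $\|u\|_0\le4K$. Suppose that $u\ne0$. By (F3) in $W_\tau$ with $M=\ker\phi$, its pushforward to $W_{\tau'}/\phi U_{\tau,a}$ is nonzero for some $a$. By (F3) in $W_{\tau'}$ with $M=\phi U_{\tau,a}$, its pushforward to $W_{\tau'}/(\phi U_{\tau,a}+U_{\tau',b})$ is nonzero for some $b$. This contradicts (ii).

Hence $(z_\tau)$ is a combination of the solutions given by satisfying assignments. Every new table is a pushforward of some $z_\tau$, so the new solution is the corresponding combination. The new system is thus $K$-sound.

\emph{Iteration.} Let $\ell=\lceil\log^2n\rceil$. Start with soundness $q^{(1-6\gamma)\ell}$, and repeat the reduction until the width is at most $\ell$. This takes $J=O(\log n)$ rounds, during which only the linear maps and checks are stored. The final system has size $q^{O(\log n)}$ and is $2^{-J}q^{(1-6\gamma)\ell}$-sound. For large $n$ it has at most $m_0=\lceil q^{(1+\gamma)\ell}\rceil$ real unknowns. Add unknowns that are forced to be zero until there are exactly $m_0$.

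Let $V$ be the direct sum of the solution space and the space of evaluations at $1,\dots,2m_0$ of real polynomials of degree at most $m_0$. The second summand has dimension $m_0+1$, and its nonzero vectors have at least $m_0$ nonzero entries. Here $m=3m_0=2^{O(\log^3n)}$. Part (a) holds because $q^{O(\log n)}\le m^\beta$. Part (b) holds because $m^{1-\beta}=O(q^{(1-7\gamma)\ell})$ is smaller than both $m_0$ and $2^{-J}q^{(1-6\gamma)\ell}$.
\end{proof}

\subsection{From Sparse Vectors to Datasets}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Valiant and Vazirani~\cite{VV} give a randomized polynomial-time reduction that preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with inverse polynomial probability. Its output can be put in 3-CNF without changing the number of solutions. It is therefore enough to give a quasi-polynomial test that never accepts an unsatisfiable 3-CNF formula and accepts a uniquely satisfiable one with constant probability.

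Fix $0<\beta<\min(\delta/2,1-\alpha)$. Let the columns of $B\in\mathbb Q^{m\times D}$ be the basis from Proposition~\ref{prop:code}, and let $b_1,\dots,b_m$ be the rows of $B$. Put $d=D-1$, so that $m/3\le d\le m$. Let $N=m^4$ and $p=\lfloor m^{1-\alpha}/2\rfloor$. For each $i\le N$, make $p$ independent uniform draws from $\{1,\dots,m\}$, let $A_i$ be the set of values drawn, and put
\[
x_i=\sum_{e\in A_i}\xi_{ie}b_e .
\]
The coefficients $\xi_{ie}$ are independent and uniform on $\{\pm(1+j4^{-N}):0\le j<4^N\}$. The dataset has bit length polynomial in $m$.

Run the assumed algorithm within its time bound. Accept if it returns a hyperplane whose normal $v$ satisfies $\|Bv\|_0\le m^\beta$. By Proposition~\ref{prop:code}(b), an unsatisfiable formula is never accepted.

Suppose that there is a unique satisfying assignment $\sigma$. Write $z^\sigma=Bv_*$ and $L_*=v_*^\perp$. The test accepts if the algorithm returns $L_*$, so it remains to check the hypotheses on the dataset with probability $1-o(1)$. Let $E=\{e:b_e\in L_*\}$, so that $|E|\ge m-m^\beta$. Call $i$ \emph{clean} if $A_i\subseteq E$.

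\emph{The SNR.} Clean points are inliers. For any other $i$, the inner product $\ip{x_i}{v_*}$ is a nonzero linear form in the coefficients, and so vanishes with probability at most $4^{-N}$. With probability $1-o(1)$, the inliers are thus exactly the clean points. An index fails to be clean with probability at most $pm^{\beta-1}\le m^{\beta-\alpha}$. By Markov's inequality, with probability $1-o(1)$ the fraction of such indices is at most $m^{2\beta-\alpha}$. Then $\SNR\ge d^{\alpha-\delta}$ and $\Nin\ge m^4/2\ge d^3$. From now on, condition on a set of $\Nin\ge m^4/2$ clean indices. Their draws are independent and uniform on $E$.

\emph{General position.} A proper subspace of $L_*$ is orthogonal to some nonzero $v\in L_*$, and $\|Bv\|_0>m^{1-\beta}$ by Proposition~\ref{prop:code}(b). So for a uniform $e\in E$, the vector $b_e$ lies outside that subspace with probability at least $\theta=m^{-\beta}/2$. Note that $p\theta$ grows like a positive power of $m$.

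Take $j\le d$ clean indices and expose their $pj$ draws in turn. By Chernoff's bound, the vectors drawn have rank less than $j$ with probability at most $\Pr(\mathrm{Bin}(pj,\theta)<j)\le e^{-pj\theta/8}$. Since $\sum_{j\ge1}N^je^{-pj\theta/8}=o(1)$, with probability $1-o(1)$ this happens for no set of at most $d$ clean indices.

Rado's theorem~\cite{Ra} states that a finite family of sets of vectors has linearly independent representatives if, for all $j$, any $j$ of the sets together have rank at least $j$. Hence, for any $d$ clean indices, the determinant of the points in a basis of $L_*$ is a nonzero polynomial of degree $d$ in the $\xi_{ie}$. By the Schwartz--Zippel lemma, the probability that one of these determinants vanishes is at most $2^Nd\,4^{-N}=o(1)$.

\emph{Permeance.} For clean $i$, view the coefficients as i.i.d.\ vectors $\xi_i\in\R^E$ supported on $A_i$, and put $G(u)=\E|\ip{\xi_i}{u}|$. Let $A\subseteq E$ have at most $p$ elements, and let $e\in A$. Since $p^2\le|E|/2$, the event that exactly one draw lands in $A$ and equals $e$ has probability at least
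\[
\frac p{|E|}\Big(1-\frac{p^2}{|E|}\Big)\ge\frac p{2m}.
\]
These events are disjoint for different $e$. Given the event for $e$, averaging over the sign of $\xi_{ie}$ shows that $|\ip{\xi_i}{u}|$ has mean at least $|u_e|$. Therefore
\begin{equation}\label{eq:G}
G(u)\ge\frac p{2m}\sum_{e\in A}|u_e|,\qquad\text{and in particular}\qquad G(u)\ge\frac{p\,\|u\|}{2m^{3/2}} .
\end{equation}
Apply~\eqref{eq:sym} to the $\xi_i$ with $\varphi(t)=|t|$. Its right side is at most $4\sqrt{p\Nin}=o(\Nin p\,m^{-3/2})$. By Markov's inequality and~\eqref{eq:G}, with probability $1-o(1)$ we have, for all $u$ and all clean $i$,
\[
\sum_{j\text{ clean}}|\ip{\xi_j}{u}|\ge\frac{\Nin}2G(u)\ge\frac{\Nin p}{4m}\sum_{e\in A_i}|u_e|\ge\frac{\Nin p}{8m}|\ip{\xi_i}{u}| .
\]
Taking $u=(\ip{b_e}{v})_{e\in E}$ shows that constant weights are $\Nin p/(8m)$-balanced. Thus $\Pi\ge\Nin/(17m^\alpha)\ge\Nin/(60d^\alpha)$ for large $n$.
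\end{proof}

\section{Comparison of Theoretical Results}\label{sec:compare}

Table~\ref{tab} lists the SNR that each guarantee requires against worst-case outliers. Theorem~\ref{thm:main} covers the SGGD, OP and TORP conditions on every dataset, and gains a factor of order $\sqrt d$ for spread inliers. RANSAC keeps a logarithmic advantage when nothing beyond general position is known. The program~\eqref{eq:lp} has about $N^2$ variables, so it costs much more than an $O(NDd)$ step of SGGD.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|l|l|p{6.4cm}|}\hline
\textbf{Method}&\textbf{SNR}&\textbf{Assumptions and limitations}\\\hline\hline
OP~\cite{XCS}, TORP~\cite{CJN}&order $\mu d$&Leverage bound $\mu$, large constants.\\\hline
SGGD~\cite{ML}&$\sqrt3\,d\kappa_d$&Fast, but depends on conditioning.\\\hline
RANSAC~\cite{ML}&order $d/\log d$&General position, randomized.\\\hline
FMS~\cite{LLMZ}, TME~\cite{LZ}&at least order $d$&Much better for non-adversarial outliers.\\\hline
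RANSAC+~\cite{CMF}&constant&Small-ball inliers, time exponential in $d$.\\\hline
Sum of squares~\cite{RY,BK}&constant&Gaussian or certifiably hypercontractive inliers, larger samples.\\\hline\hline
Theorem~\ref{thm:main}&$\Nin/\Pi$&Any inliers, deterministic, polynomial time.\\\hline
Theorem~\ref{thm:spread}&$16\sqrt d/\eta^2$&Small-ball inliers, $O(d/\eta^2)$ samples, polynomial time.\\\hline
\end{tabular}
\caption{Guarantees for RSR with adversarial outliers.}\label{tab}
\end{table}

\section{Generalization to Affine Subspaces}\label{sec:affine}

The lift $x\mapsto(x,1)$ turns an affine $d$-dimensional subspace into a linear one of dimension $d+1$. It preserves the partition into inliers and outliers. Theorem~\ref{thm:main} therefore applies with the projective permeance of the lifted inliers, and no centering is needed.

The spread condition also survives the lift. Let $z$ be centered and $\eta$-spread, and put $\sigma^2=\E\ip zv^2$ and $M=\E|\ip zv+c|$. Then $M\ge|c|$ and $M\ge\eta\sigma-|c|$, so $\sigma^2+c^2\le5M^2/\eta^2$. Thus $(z,1)$ is $(\eta/\sqrt5)$-spread. A translation of $z$ acts on the lifted points as an invertible linear map. By Theorem~\ref{thm:spread}, an SNR of order $\sqrt d/\eta^2$ suffices in the affine case as well.

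\section{Conclusion}\label{sec:conc}

Linear programming recovers the underlying subspace whenever $\Nout<\Pi$. In the worst case, no efficient algorithm improves this by a fixed power of $d$, unless NP has randomized quasi-polynomial algorithms. The resulting SNR is of order $\sqrt d$ for spread inliers, while the threshold for inliers in general position is $d^{1-o(1)}$.

Several questions remain. The hard instances for $\alpha=1/2$ have the largest possible order of $\Pi$, but we do not show that they are $\eta$-spread for constant $\eta$. For that class, the optimality of $\sqrt d$ is only suggested by low-degree bounds for planted sparse vectors~\cite{MW}. The methods of~\cite{HS} may allow the assumption behind Theorem~\ref{thm:hard} to be weakened to $\mathrm{NP}\ne\mathrm{RP}$. Finally, it would be useful to reach the threshold $\Pi$ at a cost comparable to that of PCA.

\end{document}
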